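# Exact Risk Estimation for Sharpened Periodograms and Other Estimators of a Gaussian Spectrum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Unbiased risk estimators for periodogram smoothing usually treat the ordinates as independent exponentials. This paper removes that approximation for zero-mean stationary Gaussian series. We show that a Gaussian model whose mean and covariance are affine in the parameter admits an unbiased estimator of quadratic risk for every smooth estimator of at most exponential growth if and only if a rank condition holds. One record of a scalar series satisfies the condition. One record of a bivariate series or of a planar field does not. We then give an explicit criterion for estimators that average two arbitrary rules applied to the even and odd parts of a record of even length. It is exactly unbiased for the squared error about the expected periodogram, with frequencies $0$ and $\pi$ omitted. For this error summed over all frequencies, a sharpened periodogram with a regular kernel, tuned by the criterion, has risk within a constant factor of the best fixed tuning for every spectrum. The factor tends to one for every nonconstant square integrable spectral density.**

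***Index Terms*—Cross-validation, data sharpening, oracle inequality, periodogram smoothing, Toeplitz covariance, unbiased risk estimation.**

## I. Introduction

This paper asks whether the risk of a spectral estimator can be estimated without bias from the single record that produced it. Yao and Lee [1] adapted data sharpening [2] to the periodogram and, in the manner of [3], tuned their estimator by minimizing an estimate of its risk. That estimate is unbiased only under an approximate model with independent exponential ordinates. They did not analyze the tuned estimator, and they left open how to tune nonlinear smoothers such as wavelet shrinkage.

The classical identities do not answer the question. Stein's formula [4] and the coupled bootstrap [5] need the noise covariance, which here is the unknown. Extensions to exponential families [6], [7] use the natural parameter, and Toeplitz covariances form a curved family. Frequency domain cross-validation [8], [9] is approximate, and was shown to be asymptotically optimal for smooth positive spectra in [10]. Comte [11] obtained nonasymptotic bounds for penalized projection estimators, with an additive remainder and under conditions on the spectrum. Finally, one Gaussian vector with unrestricted covariance cannot be split into independent parts [12].

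We obtain three results, all for Gaussian data.

First, we determine exactly which affine Gaussian models admit unbiased risk estimators for all smooth estimators of at most exponential growth. A zero-mean scalar stationary series is such a model. An $s$-variate series needs exactly $s$ independent records. This result concerns existence and gives no variance bound.

Second, we construct an explicit, exactly unbiased criterion from the even and odd parts of the record. It covers every linear smoother of the periodogram, and arbitrary nonlinear smoothers applied to the two parts and then averaged. We also show that this is essentially the only way to split the record into independent parts without losing information.

Third, for regular kernels we prove an oracle inequality for the tuned sharpened estimator. It has no additive remainder and requires no smoothness, boundedness or mixing. We also prove asymptotic optimality for every nonconstant square integrable spectral density. These are spectral counterparts of results of Kneip [13] and Stone [14].

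Several ingredients are borrowed. The even–odd decomposition of Toeplitz matrices is classical [15], and a related split into real and imaginary parts is used for radar images in [16]. The use of differential operators to study unbiasedness goes back to the work surveyed in [17]. Lemma 1 adapts Wagner's proof [18] of the Malgrange–Ehrenpreis theorem. Theorem 3 rests, as [12] does, on the indecomposability of rank-one Wishart matrices.

Section II fixes notation. Section III defines the criterion and Section IV explains how to compute it. Section V states the theorems and Section VI concludes. All proofs are in the Appendix.

## II. Background

Let $x=(x_0,\dots,x_{N-1})^T$, with $N=2n\ge6$, be a record of a real zero-mean stationary Gaussian process. Its covariance matrix is $\Gamma=(\gamma_{s-t})$, with largest eigenvalue $\lambda$. For $j$ modulo $N$, put
$$\omega_j=2\pi j/N,\qquad e_j=N^{-1/2}(e^{it\omega_j})_{t=0}^{N-1},\qquad I_j=|e_j^*x|^2,\qquad \mu_j=EI_j .$$
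When a spectral density $f$ exists, it is normalized so that $\gamma_k=(2\pi)^{-1}\int e^{ik\omega}f$. All vectors indexed by $j$ are even in $j$.

Let $K_b$ denote circular convolution with the weights $W_m=K(m/b)/\sum_lK(l/b)$, where $K$ is a kernel and $b$ is the span. The sharpened estimator of [1] is
$$\hat f_{b,\alpha}=WI,\qquad W=(1+\alpha)K_b-\alpha K_b^2,\qquad 0\le\alpha\le1. \tag{1}$$

We measure error by
$$L(\hat f)=\sum_{j=0}^{N-1}(\hat f_j-\mu_j)^2,\qquad L^\circ(\hat f)=\sum_{j\ne0,n}(\hat f_j-\mu_j)^2. \tag{2}$$
The target $\mu_j$ is the Fejér average of the spectrum around $\omega_j$. It is defined for every process and equals $f(\omega_j)$ in the model of [1]. For Lipschitz $f$ it differs from $f(\omega_j)$ by $O(N^{-1}\log N)$. We write $\langle\cdot,\cdot\rangle_\circ$ and $|\cdot|_\circ$ for the inner product and norm over $j\ne0,n$.

## III. Cross-Validation by Time Reversal

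Let $J$ reverse the order of the coordinates, and put $\Pi^\pm=(\mathrm{Id}\pm J)/2$ and $x^\pm=\Pi^\pm x$. Every symmetric Toeplitz matrix commutes with $J$. Hence $\Pi^+\Gamma\Pi^-=0$, and $x^+$ and $x^-$ are independent for every spectrum. Up to a common phase, $e_j^*x^+$ is real and $e_j^*x^-$ is imaginary, so
$$I=\tfrac12(I^++I^-),\qquad I_j^\pm=2|e_j^*x^\pm|^2 .$$

We consider estimators of the form
$$\hat f=\tfrac12(g^++g^-), \tag{3}$$
where $g^\pm$ is any measurable function of $x^\pm$. The choice $g^\pm=WI^\pm$ gives (1) exactly. For a nonlinear smoother $S$, such as wavelet shrinkage, one may take $g^\pm=S\{(1+\alpha)I^\pm-\alpha S(I^\pm)\}$.

The ordinates $I_j^\pm$ are biased for $\mu_j$, so they cannot serve directly as validation data. Instead, let $T^\pm$ minimize $\|\Pi^\pm T-x^\pm(x^\pm)^T\|_F$ over symmetric Toeplitz matrices $T$, and put
$$Y_j^\pm=e_j^*T^\pm e_j,\qquad j\ne0,n .$$
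Lemma 2 in the Appendix shows that these values do not depend on the choice of minimizer. Our criterion is
$$\hat R(\hat f)=|\hat f|_\circ^2-\langle g^+,Y^-\rangle_\circ-\langle g^-,Y^+\rangle_\circ+\langle Y^+,Y^-\rangle_\circ . \tag{4}$$

## IV. Implementation Issues

The tuned sharpened estimator is computed as follows.

1) Form $x^\pm$ and $I^\pm$.

2) Find the entries $\tau_k^\pm$ of $T^\pm$ from the normal equations
$$(N-k)\tau_k^\pm\pm\sum_{t=0}^{N-1-k}\tau^\pm_{|2t+k-N+1|}=2\sum_{t=0}^{N-1-k}x_t^\pm x_{t+k}^\pm,\qquad 0\le k<N.$$

3) Compute $Y_j^\pm=\sum_{|k|<N}(1-|k|/N)\tau_{|k|}^\pm\cos k\omega_j$.

4) Minimize (4) over $(b,\alpha)$, and use the minimizer in (1).

Steps 1)–3) are done only once. The left side of the system in Step 2) can be evaluated in $O(N)$ operations by cumulative sums. Apart from two directions that do not affect $Y^\pm$, Lemma 2 bounds its condition number in the Frobenius norm by $15$. For fixed $b$ the criterion is quadratic in $\alpha$.

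## V. Theoretical Properties

We begin with existence, in a setting that contains both Stein's problem and ours. Let $x\in\mathbb R^d$ be Gaussian with mean and covariance
$$m_0+\sum_{k=1}^p\theta_km_k,\qquad A_0+\sum_{k=1}^p\theta_kA_k. \tag{5}$$
The $m_k$ are known vectors and the $A_k$ are known symmetric matrices. The parameter $\theta$ ranges over a nonempty open set on which the covariance is positive definite.

A function of $\theta$ is *estimable* if it equals $E_\theta h(x)$ for a statistic $h$ that is integrable under every $\theta$. Let $\mathcal C$ be the class of infinitely differentiable functions on $\mathbb R^d$ all of whose derivatives are $O(e^{a|x|})$, for some $a$ depending only on the function.

*Theorem 1:* In model (5), the following are equivalent.

i) For some $\xi\in\mathbb R^d$, the vectors $m_k+A_k\xi$, $k=1,\dots,p$, are linearly independent.

ii) For every loss $\ell(x,\theta)$ that is a polynomial in $\theta$ with coefficients in $\mathcal C$, the risk $E_\theta\ell(x,\theta)$ has an unbiased estimator in $\mathcal C$.

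iii) For every bounded estimator $\hat\theta$ with coordinates in $\mathcal C$, the risk $E_\theta|\hat\theta-\theta|^2$ is estimable.

iv) Every polynomial in $\theta$ is estimable.

For time series, the losses in ii) include (2), the error of a fitted linear predictor on an independent record, and Akaike's discrepancy $\log\det\hat\Gamma+\operatorname{tr}(\hat\Gamma^{-1}\Gamma)$, whenever their coefficients lie in $\mathcal C$.

Nonsmooth rules are covered after an arbitrarily small dither. Suppose the coefficients are measurable and of at most exponential growth, and apply the rule to $x+\epsilon Z$, where $Z$ is independent of $x$ with a smooth compactly supported density. Averaging over $Z$ puts the coefficients in $\mathcal C$.

*Corollary 1:* Consider stationary Gaussian data with unrestricted autocovariances and, except where stated, zero mean.

a) The conditions of Theorem 1 hold for one record of a scalar series. They fail if a constant mean is also unknown.

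b) They hold for $r$ independent records of an $s$-variate series if and only if $r\ge s$.

c) For a scalar field on $\{0,\dots,N-1\}^D$ with $D\ge2$, they fail for one record and hold for $2^{D-1}$ records. Fewer records do not suffice when $N\ge D2^{D-2}$.

d) For one bivariate record, let $I_l$ be the periodogram matrices. Consider smoothers $\hat f_j=\sum_lW_{jl}I_l$, $1\le j,l<n$, with fixed real weights and risk $\sum_jE\|\hat f_j-EI_j\|_F^2$. The difference between the risks of two such smoothers is not estimable unless their weights $W_{jj}$ all agree.

By d), the obstruction already affects ordinary smoothed periodograms. We now return to the scalar setting of Section II.

*Theorem 2:* For every $\Gamma$, the following hold for estimators (3) with $E|g^\pm|^2<\infty$.

a) $E\hat R(\hat f)=EL^\circ(\hat f)$.

b) For two such estimators, built from $g_1^\pm$ and $g_2^\pm$,
$$E\big\{(\hat R-L^\circ)(\hat f_1)-(\hat R-L^\circ)(\hat f_2)\big\}^2\le60\lambda^2\sum_\pm E|g_1^\pm-g_2^\pm|_\circ^2 .$$

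c) Given rules $g_1^\pm,\dots,g_M^\pm$ with $M\ge2$, let $g^\pm$ be the $g_m^\pm$ closest to $Y^\mp$ in $|\cdot|_\circ$, and let $\hat f=(g^++g^-)/2$. Then, with an absolute constant $C$,
$$\{EL^\circ(\hat f)\}^{1/2}\le\tfrac12\sum_\pm\{E\min_mL^\circ(g_m^\pm)\}^{1/2}+C\lambda\log M .$$

Part c) tunes arbitrary nonlinear smoothers, with the best rule on each part of the record as the benchmark. The next result shows that no other lossless split is available.

*Theorem 3:* Let $U$ and $V$ be computed from $x$, possibly with auxiliary randomness. Suppose that they are independent under every positive definite Toeplitz $\Gamma$ and are jointly sufficient. Then either one of them is ancillary, or, in some order, they have the same likelihood ratios as $x^+$ and $x^-$.

For the sharpened estimator, the benchmark is the best tuning on the full record. We need one assumption on the kernel, which the Epanechnikov kernel of [1] satisfies:

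A1) $K$ is even, nonnegative, Lipschitz on $\mathbb R$, zero outside $[-1,1]$ and positive on $[-\frac12,\frac12]$, and $K'$ has bounded variation.

Let $\mathcal T$ be a nonempty compact subset of $[2,n]\times[0,1]$, for example a grid. Let $(\hat b,\hat\alpha)$ minimize (4) over $\mathcal T$, and put $R^*=\min_{\mathcal T}EL(\hat f_{b,\alpha})$.

*Theorem 4:* Assume A1).

a) There are constants $C,C'$, depending only on $K$, such that for every even $N\ge6$ and every $\Gamma$,
$$EL(\hat f_{\hat b,\hat\alpha})\le R^*+C\lambda\sqrt{R^*}\le C'R^* .$$

b) If $\mathcal T=[2,n]\times[0,1]$ and the process has a nonconstant square integrable spectral density, then
$$EL(\hat f_{\hat b,\hat\alpha})\le\{1+o(1)\}R^*\qquad(N\to\infty).$$

Part a) allows long memory, spectral lines and spectra that change with $N$. Since $\alpha=0$ is a candidate in b), automatic sharpening is asymptotically at least as good as the unsharpened estimator with its best fixed span.

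## VI. Concluding Remarks

Exactly unbiased risk estimation from one record is possible for zero-mean scalar Gaussian series, and in general it fails for vector series and fields. For linear smoothers and the averages (3), time reversal gives an explicit and accurate criterion. For other nonlinear estimators, Theorem 1 gives existence only, and it remains open how small the variance of the risk estimator can be made. Non-Gaussian series are not covered, and no numerical comparison is attempted here.

## Appendix: Proofs

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and use three standard Gaussian facts (see, e.g., [19] for the moment bounds).

- For symmetric $B$, $\operatorname{Var}(x^TBx)\le2\|B\Gamma\|_F^2$. The centered and standardized form has an exponential moment bounded by an absolute constant.
- Polynomials in $x$ of degree at most four satisfy $\|\cdot\|_p\le C_p\|\cdot\|_2$ (hypercontractivity).
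- $\operatorname{Var}G(x)\le\lambda E|\nabla G(x)|^2$ (the Poincaré inequality).

*Lemma 1:* For every nonzero real polynomial $Q$ and every $g\in\mathcal C$, there is $u\in\mathcal C$ with $Q(\partial)u=g$.

*Proof:* Let $Q$ have degree $m$ and leading form $Q_m$. Fix a unit vector $\eta$ with $Q_m(\eta)\ne0$. For $\zeta\in\mathbb R^d$ and real smooth $\varphi$ of compact support, define
$$U_\zeta\varphi=e^{\zeta\cdot x}\mathcal F^{-1}\Big[\frac{Q(\zeta-i\tau)}{Q(\zeta+i\tau)}\,\mathcal F(e^{-\zeta\cdot x}\varphi)(\tau)\Big].$$
The multiplier is Hermitian and has modulus one almost everywhere. Hence $U_\zeta\varphi$ is real, and for every multi-index $\beta$,
$$\|e^{-\zeta\cdot x}\partial^\beta U_\zeta\varphi\|_{L^2}=\|e^{-\zeta\cdot x}\partial^\beta\varphi\|_{L^2},\qquad Q(\partial)U_\zeta\varphi=Q(2\zeta-\partial)\varphi .$$
Taking an $m$th difference along $\eta$ shows that
$$G_\zeta=\frac1{m!\,2^mQ_m(\eta)}\sum_{t=0}^m(-1)^{m-t}\binom mtU_{\zeta+t\eta}$$
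is a right inverse of $Q(\partial)$ for every $\zeta$.

Let $a\ge0$ be a growth exponent of $g$. Write $g=\sum_{z\in\mathbb Z^d}\varphi_z$, using a partition of unity formed by translates of one smooth bump. Put $\zeta_z=(a+m+1)z/|z|$ and $\zeta_0=0$. For $0\le t\le m$,
$$\|e^{-(\zeta_z+t\eta)\cdot x}\partial^\beta\varphi_z\|_{L^2}\le C_\beta e^{-|z|}.$$
Also $|\zeta_z+t\eta|\le a'=a+2m+1$. So $u=\sum_zG_{\zeta_z}\varphi_z$ converges, with all derivatives, in $L^2(e^{-2a'|x|}dx)$, and $Q(\partial)u=g$. Sobolev embedding on unit balls gives $u\in\mathcal C$. ∎

*Proof of Theorem 1:* Suppose i) holds. For $v\in\mathcal C^d$, Gaussian integration by parts gives
$$E_\theta\{(x-m_0)\cdot v-\operatorname{div}(A_0v)\}=\sum_k\theta_kE_\theta\{(m_k+A_k\partial)\cdot v\}. \tag{6}$$
Let $M(\xi)$ be the $p\times d$ matrix with rows $(m_k+A_k\xi)^T$. By i), some $p\times p$ minor $Q(\xi)$ is a nonzero polynomial. The adjugate of that submatrix, padded with zero rows, is a polynomial matrix $G$ with $MG=Q\,\mathrm{Id}$.

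Given $g\in\mathcal C$ and $k$, solve $Q(\partial)u=g$ by Lemma 1, and let $v$ be the $k$th column of $G(\partial)$ applied to $u$. The right side of (6) is then $\theta_kE_\theta g$, and the statistic on the left lies in $\mathcal C$. Iteration and linearity give ii). Clearly ii) implies iii) and iv).

For the converse we need an observation. Suppose that a polynomial $P$ satisfies $P(\partial_\theta)E_\theta e^{i\xi\cdot x}=0$ for all $\xi$. Then

$$\text{every smooth estimable }\psi\text{ satisfies }P(\partial_\theta)\psi=0\text{ on some ball.} \tag{7}$$

Indeed, let $\psi=E_\theta h$. The function $E_\theta|h|$ is finite and, by Fatou's lemma, lower semicontinuous. By Baire's theorem it is bounded on some ball. For smooth $\chi$ supported in that ball, mix the laws of $x$ with the signed weight $P(-\partial)\chi(\theta)$. The mixture has zero Fourier transform, so it vanishes. Integrating $h$ against it gives $\int\chi\,P(\partial)\psi=0$, which proves (7).

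Now put $q_k(\xi)=m_k\cdot\xi+\xi^TA_k\xi/2$, so that
$$E_\theta e^{i\xi\cdot x}=\exp\Big\{q_0(i\xi)+\sum_{k=1}^p\theta_kq_k(i\xi)\Big\}.$$
If i) fails, the Jacobian $M$ of $q=(q_1,\dots,q_p)$ has rank less than $p$ everywhere. By the Jacobian criterion for algebraic dependence, $P\circ q\equiv0$ for some nonzero real polynomial $P$. Take $P$ of least degree. Then (7) applies.

If $\theta^\beta$ is a monomial of highest degree occurring in $P$, then $P(\partial)\theta^\beta$ has a nonzero constant term. So iv) fails.

Next choose $k$ with $\partial_kP\ne0$. By minimality, $(\partial_kP)(q(i\xi))\ne0$ for some real $\xi$. Since
$$P(\partial_\theta)\{\theta_kE_\theta e^{i\xi\cdot x}\}=(\partial_kP)(q(i\xi))\,E_\theta e^{i\xi\cdot x}$$
never vanishes, $\theta_kE_\theta g$ is not estimable for at least one of $g=\cos(\xi\cdot x)$ and $g=\sin(\xi\cdot x)$. The two estimators with $k$th coordinate $\pm g$ and all other coordinates zero have risks differing by $4\theta_kE_\theta g$. So iii) fails. ∎

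*Proof of Corollary 1:* For $r$ zero-mean records, condition i) asks for vectors $\xi_1,\dots,\xi_r$ such that no nonzero matrix in the linear span of the covariances annihilates them all.

a) A symmetric Toeplitz matrix is determined by its first column. With an unknown mean, $p=N+1>d$.

b) A symmetric block Toeplitz matrix is determined by its first $s$ columns. If $r<s$, write $\xi_i=(\xi_{i,t})_t$ and choose a nonzero $c\in\mathbb R^s$ orthogonal to every $\sum_t\xi_{i,t}$. The matrix with all blocks equal to $cc^T$ annihilates every $\xi_i$.

c) The columns indexed by the $2^{D-1}$ corners of one face of the cube contain every lag up to sign. Conversely, i) requires $rN^D\ge p=\{(2N-1)^D+1\}/2$. This fails for $r=1$. When $N\ge D2^{D-2}$, Bernoulli's inequality gives $p>(2^{D-1}-1)N^D$.

d) Fix $j$ and a positive definite covariance. Perturb the spectral measure by masses at $\pm\omega_j$ so that $\mu_j=EI_j$ becomes $\mu_j+G$, where $G$ is a small Hermitian matrix with $G_{12}=a+ib$. The other $\mu_l$, $1\le l<n$, are unchanged. The variance of $\xi\cdot x$ changes by $2z^*Gz$, where $z\in\mathbb C^2$ is the Fourier coefficient of $\xi$ at $\omega_j$. So (7) applies to this four-parameter model with
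$$P(\partial)=4\partial_{G_{11}}\partial_{G_{22}}-\partial_a^2-\partial_b^2 .$$
Up to an estimable term, the risk difference is $-2\sum_{k,l}(W_{kl}-W_{kl}')\operatorname{tr}(\mu_k\mu_l)$. Since $P(\partial)\operatorname{tr}G^2=-8$, the operator maps this expression to the constant $16(W_{jj}-W'_{jj})$, which must therefore vanish. ∎

For symmetric Toeplitz $T$, let $T_0$ be its Frobenius projection onto the orthogonal complement of $e_0e_0^*$ and $e_ne_n^*$. It is again Toeplitz.

*Lemma 2:* $\sum_{j\ne0,n}(e_j^*Te_j)^2\le\|T_0\|_F^2\le15\|\Pi^\pm T\|_F^2$.

*Proof:* The first inequality holds because the $e_j$ are orthonormal. Since $Je_0=e_0$ and $Je_n=-e_n$, the matrices $\Pi^\pm T_0$ and $\Pi^\pm(T-T_0)$ are orthogonal. We may therefore assume $T=T_0$, with entries $\tau_{|s-t|}$.

Draw $(s,t)$ uniformly. Of the two numbers $|s-t|$ and $|s+t-N+1|$, one is even and one is odd. Call them $2A$ and $2B+1$. The pair $(A,B)$ has probabilities proportional to $m_A$ on $\{A,B\ge0,\ A+B\le n-1\}$, where $m_0=1$ and $m_a=2$ for $a\ge1$. This law is the same whichever of the two numbers is even. Thus
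$$\langle T,JT\rangle=N^2E\tau_{2A}\tau_{2B+1},\qquad\|T\|_F^2=\tfrac12N^2E(\tau_{2A}^2+\tau_{2B+1}^2),$$
and $T=T_0$ gives $E\tau_{2A}=E\tau_{2B+1}=0$.

Consider the reversible chain that draws $B$ given $A$, and then a new $A$ given $B$. From any state, $B\le(n-1)/2$ with probability at least $1/2$. Given such a $B$, each $a\le\lceil(n-1)/2\rceil$ has probability at least $m_a/(2n-1)$, and these bounds sum to more than $1/2$. So all transition laws dominate a common measure of mass $1/4$, and the nontrivial eigenvalues are at most $3/4$.

It follows that $E\{E(\tau_{2A}\mid B)^2\}\le\frac34E\tau_{2A}^2$, and hence $|\langle T,JT\rangle|\le\frac{\sqrt3}2\|T\|_F^2$. Finally,
$$\|\Pi^\pm T\|_F^2=\tfrac12\big(\|T\|_F^2\pm\langle T,JT\rangle\big)\ge\|T\|_F^2/15 .\qquad∎$$

*Proof of Theorem 2:* Fix a sign and a vector $v$. By Lemma 2, the map $\Pi^\pm T\mapsto\sum_{j\ne0,n}v_je_j^*Te_j$ is well defined. It is represented by a matrix $B_v$ in the space $\{\Pi^\pm T\}$, with $\|B_v\|_F^2\le15|v|_\circ^2$.

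Since $\Pi^\pm T^\pm$ is the projection of $x^\pm(x^\pm)^T$ onto that space, $\langle v,Y^\pm\rangle_\circ=x^TB_vx$. Its mean is $\langle B_v,\Pi^\pm\Gamma\rangle=\langle v,\mu\rangle_\circ$. So $u^\pm=Y^\pm-\mu$ is centered, and
$$E\langle v,u^\pm\rangle_\circ^2\le30\lambda^2|v|_\circ^2 . \tag{8}$$
Expanding (4) gives
$$\hat R-L^\circ=-\langle g^+-\mu,u^-\rangle_\circ-\langle g^--\mu,u^+\rangle_\circ+\langle u^+,u^-\rangle_\circ . \tag{9}$$
Parts a) and b) follow from (8), (9) and the independence of $x^+$ and $x^-$.

For c), condition on $x^+$ and let $g_*$ be the $g_m^+$ with the smallest loss. Put $Z=\max_m|\langle g_m^+-g_*,u^-\rangle_\circ|/|g_m^+-g_*|_\circ$, with $0/0=0$. The exponential moment bound and (8) give $\|Z\|_2\le C\lambda\log M$. By the choice of $g^+$,
$$|g^+-\mu|_\circ^2-|g_*-\mu|_\circ^2\le2Z\big(|g^+-\mu|_\circ+|g_*-\mu|_\circ\big).$$
Hence $|g^+-\mu|_\circ\le|g_*-\mu|_\circ+2Z$. Argue likewise for $g^-$ and apply Minkowski's inequality. ∎

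*Proof of Theorem 3:* Take likelihood ratios with respect to $\Gamma=\mathrm{Id}$. By sufficiency and independence, the ratio $\Lambda$ of $x$ equals $\Lambda^U\Lambda^V$ almost surely. So the linear space of symmetric matrices $B$ for which $x^TBx$ is a function of $U$ plus a function of $V$ contains every $\Gamma^{-1}-\mathrm{Id}$. Taking $\Gamma=2\,\mathrm{Id}$, it contains $\mathrm{Id}$, and therefore every $\Gamma^{-1}$.

Let $v$ list the coefficients of a real polynomial of degree $N-1$ whose roots are simple and lie on the unit circle. The spectral measure with unit masses at these roots gives a Toeplitz matrix $T$ whose kernel is spanned by $v$. Since $\epsilon(T+\epsilon\,\mathrm{Id})^{-1}\to vv^T/|v|^2$, the space contains $vv^T$.

Such $v$ fill a neighborhood of $1\pm z^{N-1}$ in the range of $\Pi^\pm$. Indeed, the roots of these polynomials are symmetric under $z\mapsto1/\bar z$, so a simple root cannot leave the circle. Hence each of $S^\pm=x^\pm(x^\pm)^T$ has the form $a(U)+b(V)$, with symmetric matrices $a$ and $b$.

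We claim that $a$ or $b$ is constant. If $yy^T-zz^T\ne0$, then its range has dimension at most two and contains $y$. Every sum of support points of $a$ and $b$ has the form $yy^T$. Suppose the supports contain $a_0\ne a_1$ and $b_0\ne b_1$, and let $H$ be the range of $a_0-a_1$. Every $a_0+b$ has range in $H$. So does $b_0-b_1$, and hence so does every $a+b_0$. Therefore
$$a+b=(a+b_0)+(a_0+b)-(a_0+b_0)$$
has range in $H$. This puts $x^\pm$ in a fixed plane, which is impossible for $n\ge3$.

Thus each $S^\pm$ is a function of $U$ alone or of $V$ alone. Also $\Lambda=\Lambda^+(S^+)\Lambda^-(S^-)$. If both are functions of $U$, say, then $\Lambda^V$ is a function of $U$ and is independent of $U$, so it equals one. Otherwise, after relabeling, $\Lambda^U/\Lambda^+=\Lambda^-/\Lambda^V$ is a function of each of two independent variables. It is constant, and taking expectations shows that the constant is one. ∎

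*Lemma 3:* With $\sigma^2=|\mu|^2/N$ and an absolute constant $C$, we have $\lambda\le C\max_j\mu_j$ and $\sum_{|l|<N}\gamma_l^2\le C\sigma^2$.

*Proof:* Write $\gamma_l=\int e^{il\omega}dF$, and let $\Phi_M(\omega)=\sum_{|l|<M}(1-|l|/M)e^{il\omega}$ be the Fejér kernel. Let $D_j$ be the arc of length $2\pi/N$ centered at $\omega_j$. From $\mu_j=\int\Phi_N(\omega-\omega_j)dF$ we get $F(D_j)\le C\mu_j/N$.

For $p(\omega)=\sum_ty_te^{it\omega}$,
$$\sum_j\max_{D_j}|p|^2\le\frac N{2\pi}\int|p|^2+2\int|pp'|\le CN|y|^2 .$$
Hence $y^T\Gamma y=\int|p|^2dF\le C|y|^2\max_j\mu_j$. Next, with $|j-j'|$ the circular distance,
$$\sum_{|l|<N}\gamma_l^2\le2\iint\Phi_{2N}(\omega-\omega')\,dF\,dF\le CN\sum_{j,j'}\frac{F(D_j)F(D_{j'})}{1+|j-j'|^2}\le C\sigma^2 .\qquad∎$$

*Proof of Theorem 4:* Assume $\Gamma\ne0$. Constants $c,C>0$ depend only on $K$ until Step 6. For $-n<k\le n$, let $\nu_k=2\pi|k|/N$ and $\tilde v_k=N^{-1/2}\sum_jv_j\cos k\omega_j$. This transform is an isometry on even vectors. Put $C_v=\sum_jv_je_je_j^*$, a symmetric Toeplitz matrix with $x^TC_vx=\sum_jv_jI_j$.

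*Step 1: The transfer function.* Put $\kappa_b(\nu)=\sum_mW_m\cos m\nu$, $a_b=1-\kappa_b$ and $u=b\nu$. For $0\le\nu\le\pi$ and a suitable number $c_b$,
$$a_b\asymp u^2\wedge1,\quad|a_b-c_b\nu^2|\le Cu^4,\quad|\kappa_b|\le1\wedge Cu^{-2},\quad|b\,\partial_b\kappa_b|\le C(u^2\wedge u^{-1}). \tag{10}$$
The upper bounds for small $u$ follow by expanding $1-\cos m\nu$, since $W_m$ and $|b\,\partial_bW_m|$ are at most $C/b$. The lower bound follows from $W_m\ge c/b$ for $|m|\le b/2$. The decay bounds follow by summation by parts, because $K'(t)$ and $tK'(t)$ have bounded variation.

The operator $W$ multiplies $\tilde v_k$ by $w_k=w(\nu_k)$, where, with $\beta=1-\alpha$,
$$1-w=a_b^2+\beta a_b\kappa_b=\beta a_b+(1-\beta)a_b^2\ge\max(a_b^2/2,\beta a_b),\qquad|w|\le3|\kappa_b| .$$
We index the estimators by $w$, and write $L(w)$, $R(w)=EL(w)$ and $\hat R(w)$. Let $w^*$ minimize $R$, and let $\hat w$ be the selected value.

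*Step 2: The risk.* We have $\tilde I_k^\pm=2N^{-1/2}x^T\Pi^\pm S_kx$, where $S_k$ is the symmetrized cyclic shift by $k$. By Lemma 3, its variance is at most $8\|\Gamma\|_F^2/N\le C\sigma^2$. Its mean is $\tilde\mu_k\pm N^{-1/2}\operatorname{tr}(JS_k\Gamma)$. The trace is an average of two sums of $N$ autocovariances, in which each absolute lag occurs at most four times. Hence Lemma 3 gives
$$E(\tilde I_k^\pm)^2\le C(\tilde\mu_k^2+\sigma^2). \tag{11}$$

By the Gaussian product formula, $\operatorname{Cov}(I_j,I_l)\ge0$ and $\operatorname{Var}I_j\ge\mu_j^2$. By (10), $w_k\ge1/2$ for $|k|<M=\lceil cN/b\rceil$. Moreover,
$$\sum_{|k|<M}\Big(1-\frac{|k|}M\Big)\operatorname{Var}\tilde I_k=\frac1N\sum_{j,l}\Phi_M(\omega_j-\omega_l)\operatorname{Cov}(I_j,I_l)\ge M\sigma^2 .$$
Together with $\sum_kw_k^2\le CN/b$, this proves
$$R(w)\asymp\sum_k(1-w_k)^2\tilde\mu_k^2+\sigma^2N/b . \tag{12}$$
Cauchy–Schwarz gives $\mu_j\le|(W\mu)_j|+|W\mu-\mu|\le\sigma|w|+\sqrt{R(w)}$. So Lemma 3 and (12) yield
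$$\lambda^2\le CR^* . \tag{13}$$

*Step 3: Increments.* Define
$$\delta(w,w')^2=\sum_k(w_k-w_k')^2(\tilde\mu_k^2+\sigma^2).$$
Let $D_1(w)$ and $D_2(w)$ be the differences of $L-R$ and of $\hat R-L$, respectively, between $w$ and $w^*$. We claim that
$$\|D_i(w)-D_i(w')\|_{20}\le C\lambda\,\delta(w,w'). \tag{14}$$
By hypercontractivity, it suffices to bound second moments.

For $D_1$, note that $\nabla_xL(w)=4C_vx$ with $v=W(WI-\mu)$. The Poincaré inequality bounds the variance of the increment by
$$16\lambda\sum_jE\{(v_j-v_j')^2I_j\}\le C\lambda^2E|v-v'|^2\le C\lambda^2\delta^2 .$$
The first inequality uses Cauchy–Schwarz and hypercontractivity for each $j$. The second uses (11).

For $D_2$, Theorem 2b) and (11) handle $\hat R-L^\circ$. The increment of $L-L^\circ$ is
$$\sum_{j=0,n}(\hat f_j-\hat f_j')(\hat f_j+\hat f_j'-2\mu_j). \tag{15}$$
The two factors have $L^4$ norms at most $C\delta$ and $C\lambda$. This proves (14).

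*Step 4: Covering numbers.* The set $\mathcal T_\rho=\{w:R(w)\le\rho\}$ has $\delta$-diameter at most $C\sqrt\rho$. We show that, for $0<\epsilon\le1$, it is covered by $C\epsilon^{-10}$ balls of radius $\epsilon\sqrt\rho$. It suffices to cover, in Euclidean norm, the three families $\sigma w$, $a_b^2\tilde\mu$ and $\beta a_b\kappa_b\tilde\mu$.

By (10),
$$\sigma|w-w'|\le C\sigma\sqrt N\big(|b^{-1/2}-b'^{-1/2}|+|\alpha-\alpha'|b^{-1/2}\big).$$
Since $\sigma\sqrt{N/b}\le C\sqrt\rho$, the first family needs $C\epsilon^{-2}$ balls.

For $q=2,4$, define the nondecreasing functions
$$\psi_q(u)=\int_0^u(t^q\wedge t^{-1})\frac{dt}t\asymp u^q\wedge1,\qquad\Psi_q(b)=\sum_k\psi_q(b\nu_k)^2\tilde\mu_k^2 .$$
On $\mathcal T_\rho$, we have $\Psi_4(b)\le C\rho$ and $\beta^2\Psi_2(b)\le C\rho$. Integrating the last bound in (10) gives
$$|(a_b^2-a_{b'}^2)\tilde\mu|^2\le C|\Psi_4(b)-\Psi_4(b')|,\qquad|(a_b\kappa_b-a_{b'}\kappa_{b'})\tilde\mu|^2\le C|\Psi_2(b)-\Psi_2(b')| .$$
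So the second family needs $C\epsilon^{-2}$ balls. The part of the third with $\Psi_2(b)\le\rho/\epsilon^2$ needs $C\epsilon^{-6}$, using spacing $\epsilon^2\rho$ in $\Psi_2$ and $\epsilon^2$ in $\beta$.

On the remaining part, $\beta\le C\epsilon$. Let $b_0$ be the largest span in $\mathcal T_\rho$. By (10),
$$|a_b\kappa_b-c_b\nu^21\{b_0\nu\le1\}|\le C\psi_4(b_0\nu).$$
Hence $\beta a_b\kappa_b\tilde\mu$ lies within $C\epsilon\sqrt\rho$ of one fixed line, and its norm is at most $C\sqrt\rho$. Another $C\epsilon^{-1}$ balls suffice. Multiplying the three counts proves the claim.

*Step 5: Proof of a).* Chain along nets of radii $2^{-i}\sqrt\rho$. By (14), level $i$ contributes at most $C(2^{10i})^{1/20}2^{-i}\lambda\sqrt\rho$ in $L^{20}$. Thus
$$\Big\|\sup_{\mathcal T_\rho}|D_i|\Big\|_4\le C\lambda\sqrt\rho,\qquad E\sup_{\mathcal T_\rho}|D_2|\le C\epsilon^{1/2}\lambda\sqrt\rho+C\epsilon^{-10}\sup_{\mathcal T_\rho}E|D_2| . \tag{16}$$
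For $H\ge1$, let $\Xi_H$ be the supremum of $(|D_1|+|D_2|)/R^{3/4}$ over $\{R\ge HR^*\}$, taken to be zero if this set is empty. Summing (16) over dyadic values of $\rho$ gives $\|\Xi_H\|_4\le C\lambda(HR^*)^{-1/4}$.

Since $\hat R(\hat w)\le\hat R(w^*)$,
$$L(\hat w)\le L(w^*)+|D_2(\hat w)|,\qquad R(\hat w)\le R^*+\Xi_1R(\hat w)^{3/4}.$$
Young's inequality gives $R(\hat w)\le4R^*+\Xi_1^4$, so $ER(\hat w)\le CR^*$ by (13). Hölder's inequality now gives
$$E|D_2(\hat w)|\le\|\Xi_1\|_4\{ER(\hat w)\}^{3/4}\le C\lambda\sqrt{R^*}.$$
With (13), this proves a).

*Step 6: Proof of b).* Constants may now depend on $f$. We have $\gamma_0^2\le\sigma^2\le\sum_l\gamma_l^2<\infty$ and
$$\tilde\mu_k=\sqrt N\{(1-|k|/N)\gamma_k+(|k|/N)\gamma_{N-|k|}\}.$$
Taking $b=\sqrt N$ in (12) shows that $R^*=o(N)$. Some $\gamma_k$ with $k\ge1$ is nonzero, so $R(w)\ge c\{N(b/N)^8+N/b\}$ for large $N$. Hence $R^*\to\infty$.

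Fix $H$ and put $\rho=HR^*$. As in Step 5, the event $R(\hat w)>\rho$ contributes at most $CH^{-1/4}R^*$ to $E|D_2(\hat w)|$. By (13) and (16), it therefore suffices to show that $E|D_2(w)|=o(\rho)$ uniformly on $\mathcal T_\rho$. One then lets $N\to\infty$, $\epsilon\to0$ and $H\to\infty$, in that order.

On $\mathcal T_\rho$ we have $N/b\le C\rho$. So $|w_k|\le C(\rho/k)^2$ for $|k|>\rho$, and $\sum_{|k|>\rho}\tilde\mu_k^2\le C\rho$. For $v=(W-W^*)I^\pm$, (11) and Cauchy–Schwarz give
$$\sum_k\|\tilde v_k\|_2^2\le C\rho,\qquad\sum_k\|\tilde v_k\|_2\le C\rho,\qquad\max_jEv_j^2\le C\rho^2/N . \tag{17}$$
The endpoint term (15) therefore has $L^1$ norm at most $C\lambda\rho/\sqrt N=o(\rho)$.

By (9), it remains to bound $\langle v,u^-\rangle_\circ$ for $v=(W-W^*)I^+$. The term with the opposite signs is treated in the same way. Given $x^+$, its variance is at most $2\|B_v\Gamma\|_F^2$. Write $B_v=2\Pi^-C_v^\circ+B'$, where $C_v^\circ$ omits $j=0,n$ from $C_v$.

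For $A>0$, split $\Gamma=\Gamma_1+\Gamma_2$ according to $f=(f\wedge A)+(f-A)_+$. Then $\Gamma_1$ has operator norm at most $A$, and $\|\Gamma_2\|_F^2\le N\eta_A$, where $\eta_A=(2\pi)^{-1}\int(f-A)_+^2$. By (17),
$$E\|C_v^\circ\Gamma\|_F^2\le\sum_jEv_j^2\,|\Gamma e_j|^2\le C(A^2\rho+\eta_A\rho^2).$$
Since $\rho\to\infty$, and $\eta_A\to0$ as $A\to\infty$, this is $o(\rho^2)$.

The matrix $B'$ lies in $\{\Pi^-T\}$ and satisfies
$$\langle B',\Pi^-T\rangle=\langle JC_v^\circ,T\rangle=\langle JC_v,T_0\rangle .$$
Let $h_l$ be the sum of the $l$th diagonal of $JC_v$. Lemma 2 gives $\|B'\|_F^2\le15\sum_{|l|<N}h_l^2/(N-|l|)$. Each $h_l$ is a sum of $N-|l|$ terms $N^{-1/2}\tilde v_k$, with each $k$ occurring at most twice. So (17) gives
$$Eh_l^2\le CN^{-1}\min\{\rho^2,(N-|l|)\rho\}\le CN^{-1}\rho^{3/2}(N-|l|)^{1/2}.$$
Therefore $E\|B'\Gamma\|_F^2\le C\lambda^2\rho\sqrt{\rho/N}=o(\rho^2)$, which completes the proof. ∎
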